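# The Budget for Training a Mixture One Generator at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of generative models are often trained by reweighting the data and refitting each generator separately, as in the Expectation–Maximization (EM) algorithm. We ask how many training runs this needs when the clusters are unknown and the output must be a mixture of fitted generators. All bounds are worst-case over generator families.

Suppose that $n$ observations come from a mixture of $J\ge2$ generators and that each run minimizes the Maximum Mean Discrepancy (MMD). Allow $B$ runs in $r$ rounds, with weights that sum to one and have absolute sum at most $\nu$, and put $R=\lfloor\min(r,\nu)\rfloor$. For normalized translation-invariant kernels vanishing at infinity, $n\ge J\log J$ and $B\ge R^2$, we prove that the minimax squared MMD is of order
$$\frac1n+\frac1R\left(\frac1{1+\log_JB}+\frac Jn\right).$$
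Given enough data, nonnegative weights therefore need $J^{\Theta(1/\varepsilon^2)}$ runs to reach error $\varepsilon$, however they are chosen. With negative weights, $\mathcal O(1/\varepsilon^2)$ runs suffice.

We also obtain a characterization of the MMD. Consider smooth, nondegenerate proper scoring rules on a fixed alphabet of $N\ge3$ letters, with no sampling error. Then $\mathcal O(\log(1/\varepsilon))$ signed runs suffice if and only if the rule is a kernel score. For the likelihood, with probabilities bounded away from zero, the number of runs is $\varepsilon^{-(N-2)/2}$ up to a logarithmic factor, with or without negative weights.

## 1 Introduction

Synthetic tables can be produced by adversarial networks, autoencoders, diffusion models and forests. A real table often contains subpopulations that suit different models, which makes a mixture attractive. The models have different training procedures and often no tractable likelihood. It is therefore convenient to train them separately and to coordinate them only through the data that each one receives.

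The BIRD algorithm of Faul et al. (2026) does this under a compute budget. It assigns generators to initial clusters, then alternates between computing memberships and retraining. Its authors bound the MMD of the mixture when the clusters are fixed and nearly correct. They point out that the bound does not cover the refinement, although unreliable clusters are the reason for refining. This leaves a basic question. If one generator can be trained well, how much training does a mixture require?

We study this question for all algorithms that access the generators through a training routine, and we count calls to that routine. In the worst case, no choice of nonnegative memberships makes refinement efficient. Efficiency requires training sets that push a new generator away from the current mixture, which means giving synthetic rows negative weights. The benefit of these weights in turn depends on the training loss. Table 1 summarizes the results.

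| Training loss | Weights and rounds | Calls for error $\varepsilon$ |
|---|---|---|
| MMD | nonnegative weights, any number of rounds | $J^{\Theta(1/\varepsilon^2)}$ |
| MMD | signed weights, one round | $J^{\Theta(1/\varepsilon^2)}$ |
| MMD | $R\le1/\varepsilon$ | $J^{\Theta(1/(R\varepsilon^2))}$ |
| MMD | $R$ a large multiple of $1/\varepsilon^2$ | $\varepsilon^{-2}$, up to a logarithm |
| Kernel score, $N$ letters | unrestricted | $\mathcal O(\log(1/\varepsilon))$ |
| Any other smooth score, $N$ letters | unrestricted | $\Omega(\varepsilon^{-1/2})$ |
| Likelihood, $N$ letters | nonnegative or signed | $\varepsilon^{-(N-2)/2}$, up to a logarithm |

Table 1: Worst-case budgets for exact trainers, enough data and small $\varepsilon$. The first four rows concern the root mean squared MMD for the kernels of Theorem 3.4. The last three concern total variation in the setting of Theorem 5.1.

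The paper makes four contributions.

1. We give an algorithm, SWIFT, that uses only samples from the generators and needs no correct clusters. Given a near-minimizer of the MMD on signed training sets, $R$ rounds divide the error due to initialization by $\sqrt R$ (Theorem 4.1).
2. We prove a lower bound for all algorithms, for translation-invariant kernels vanishing at infinity. It matches the upper bound up to absolute constants when $n\ge J\log J$ and $B\ge R^2$ (Corollary 3.5).
3. We show that nonnegative weights need a superpolynomial budget for every bounded characteristic kernel on an infinite space (Proposition 3.6).
4. We characterize kernel scores, among smooth nondegenerate proper scoring rules on a finite alphabet of at least three letters, as the only ones with a logarithmic budget (Theorem 5.1).

## 2 Related work

EM (Dempster et al., 1977) refits each component on nonnegatively weighted data. So do the methods of Banijamali et al. (2017), Locatello et al. (2018) and Faul et al. (2026), and the boosting method of Tolstikhin et al. (2017). Jin et al. (2016) exhibit bad local maxima for EM on Gaussian mixtures. Our lower bounds use constructed families, but they cover every rule for choosing training sets, including restarts and the use of extra components. Ashtiani et al. (2018) reduce mixture learning in total variation to single-component learning by enumerating all partitions of a sample.

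The rate $R^{-1/2}$ for greedy approximation in a Hilbert space is classical (Jones, 1992), and we do not claim it as new. Our recursion is of the kind used in approachability (Blackwell, 1956) and kernel herding (Chen et al., 2010). Garber & Wolf (2021) study Frank–Wolfe methods with a nearest-point oracle. Li & Barron (1999) fit mixtures greedily by likelihood. Their step optimizes a component inside the logarithm of the mixture, so it is a different operation from weighted maximum likelihood. Guessing a cluster mean from a small subset of the data goes back to Inaba et al. (1994). Our upper bound shows that the gains from such guesses and from greedy rounds multiply.

The usual lower bound for Frank–Wolfe methods uses a target with no sparse approximation (Jaggi, 2013). It does not apply here, since our target may have only two components. We borrow from Nemirovski (1994) the device of revealing one hidden direction per round.

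Neyman & Roughgarden (2023) associate with each proper scoring rule a way of pooling forecasts, by averaging gradients of its entropy. Our lower bound for general scores exploits the difference between that pooling and mixing. Optimizing the weights of fixed generators under a kernel score is a convex quadratic program (Allen et al., 2025), which we use as a subroutine. Table 2 compares the closest guarantees.

| Result | Needs no initial clusters | Lower bound on calls |
|---|---|---|
| Faul et al. (2026) | ✗ | ✗ |
| Ashtiani et al. (2018) | ✓ | ✗ |
| Jones (1992), Jaggi (2013) | ✓ | for targets with many components |
| This paper | ✓ | for every $J\ge2$, weight bound and number of rounds |

Table 2: Guarantees for assembling a mixture from single-component fits.

## 3 Learning mixtures under a training budget

Let $k$ be a measurable positive semidefinite kernel on $\mathcal X$ with $k(x,x)\le1$. We identify a finite signed measure with its kernel mean embedding and write $\|\cdot\|$ for the Hilbert norm. Thus $\mathrm{MMD}_k(P,Q)=\|P-Q\|$ (Gretton et al., 2012). Probability measures have norm at most one. The empirical measure of $\ell$ independent draws is at expected squared distance at most $1/\ell$ from their law.

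We observe $n$ independent draws from $P$, with empirical measure $\hat P$. A *generator* is a member of a family $\mathcal G$ of probability measures. A *training set* is a finite sum $Q=\sum_iw_i\delta_{z_i}$ with $\sum_iw_i=1$. Its *signed mass* is $\sum_i|w_i|$, which equals one exactly when all weights are nonnegative. The rows $z_i$ may be real, synthetic or arbitrary.

### 3.1 The model

**Assumption 3.1** *The law $P$ is a mixture of at most $J$ members of $\mathcal G$, where $J\ge2$.*

**Assumption 3.2** *A trainer with slack $\chi\in[0,1]$ is available. Given a training set $Q$, it returns $G\in\mathcal G$ with*
$$\|G-Q\|\le\inf_{G'\in\mathcal G}\|G'-Q\|+\chi .$$

These correspond to Assumptions 3.2 and 3.4 of Faul et al. (2026), with the second extended to weighted training sets. We drop their assumption that the clusters are approximately known. If $\mathcal G$ is a union of several model classes, each training set can be sent to the trainer of every class. Our upper bounds then hold with the budget multiplied by the number of classes.

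**Algorithms.** An algorithm knows $k$, $J$ and $\chi$, and learns about $\mathcal G$ only through the trainer. It makes at most $B$ calls in at most $r\le B$ rounds. The training sets of a round are chosen together. They have signed mass at most $\nu\in[1,\infty)$, and may depend on the data, internal randomness and all earlier rounds. We write
$$R=\lfloor\min(r,\nu)\rfloor .$$

The output $M$ must be a convex combination of returned generators. Without this requirement, one could simply release $\hat P$. Our algorithm only samples from the returned generators, while our lower bounds hold even if their exact laws are disclosed. When its fits are idealized as MMD minimization, BIRD is an algorithm of this kind with $\nu=1$.

The minimax risk is
$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{\mathcal G,\ \text{trainer},\ P}\ \mathbb E\|M-P\|^2 ,$$
where the supremum is over instances satisfying both assumptions.

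### 3.2 The optimal error

**Theorem 3.3** *There is an absolute constant $C$ such that, for every kernel with $k(x,x)\le1$,*
$$\mathcal E\le C\left[\chi^2+\frac1n+\frac1R\left(\frac1{1+\log_J(B/R)}+\frac Jn\right)\right].$$

**Theorem 3.4** *Let $k(x,y)=\kappa(x-y)$ on $\mathbb R^d$, with $\kappa(0)=1$ and $\kappa(x)\to0$ as $|x|\to\infty$. There is an absolute constant $c>0$ such that*
$$\mathcal E\ge c\left[\chi^2+\frac1n+\frac1{R(1+\log_JB)}\right].$$
*If $n\ge J\log J$, then also $\mathcal E\ge cJ/(Rn)$. If the output may contain at most $s$ generators, both bounds hold with $\min(R,s)$ in place of $R$.*

The proofs are in Appendices A and B. Theorem 3.4 covers the Gaussian and Laplace kernels with any fixed bandwidth. Since $B\ge R^2$ implies $B/R\ge\sqrt B$, the two theorems give the following.

**Corollary 3.5** *For a kernel as in Theorem 3.4, $n\ge J\log J$ and $B\ge R^2$, we have, up to absolute constants,*
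$$\mathcal E\asymp\chi^2+\frac1n+\frac1R\left(\frac1{1+\log_JB}+\frac Jn\right).$$

When $B<R^2$, the two bounds differ by at most a factor of order $1+\log_JB$.

Rounds and signed mass enter only through their minimum. With nonnegative weights, any amount of iterative refinement has the same worst-case rate as one round of parallel fits. For fixed $J$, an error of order $n^{-1/2}$ then needs $e^{\Omega(n)}$ calls. The same is true with signed weights if the output must have only $J$ components. By contrast, $n$ rounds with one call each and signed mass $n$ attain this error when $\chi=\mathcal O(n^{-1/2})$.

The failure of nonnegative weights does not depend on the choice of kernel.

**Proposition 3.6** *Let $k$ be characteristic on an infinite space with measurable singletons, with $k(x,x)\le1$. For every $a>0$ there is $c>0$, depending only on $k$ and $a$, such that $\mathcal E\ge c\,\nu^{-2}B^{-a}$.*

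The proof is in Appendix C. For bounded $\nu$, no budget polynomial in $1/\varepsilon$ guarantees error $\varepsilon$.

## 4 SWIFT algorithm

SWIFT stands for Signed-Weight Iterative FiTting. It first chooses rough guesses for the components, then refines the mixture by training against its own synthetic rows.

### 4.1 Step 1: seeds

A *seed* is the empirical measure of a nonempty subset of the data. Any finite collection $\mathcal C$ of seeds may be used. We consider three choices: the whole dataset, the clusters of an initial clustering, and all small subsets of a subsample. The last choice gives Theorem 3.3.

### 4.2 Step 2: signed refinement

Each round adds a growing multiple of the current residual to every seed. Real rows receive positive weights and rows drawn from the current mixture receive negative weights.

**Algorithm 1** Step 2 of SWIFT

> **Input:** data $\hat P$; seeds $\mathcal C$; number of rounds $R$.
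>
> Set $\ell=\lceil n(1+\log(R|\mathcal C|))\rceil$ and $\hat M_0=\hat P$.
>
> For $t=0,\dots,R-1$:
> 1. For each $c\in\mathcal C$, call the trainer on $c+\frac t2(\hat P-\hat M_t)$.
> 2. Draw $\ell$ fresh rows from each returned generator $G$, and let $\hat G$ be their empirical measure.
> 3. Let $\hat M_{t+1}$ be a point closest to $\hat P$ in the convex hull of all $\hat G$ obtained so far.
>
> **Return** the mixture $M$ of the generators $G$ with the weights of $\hat M_R$.

The algorithm makes $R|\mathcal C|$ calls. The training sets at step $t$ have signed mass at most $1+t\le R$. Line 3 is a convex quadratic program.

**Theorem 4.1** *Suppose that Assumption 3.2 holds, and let $P$ be arbitrary. For any finite mixture $P^*=\sum_j\lambda_jG_j$ of members of $\mathcal G$, put*
$$\delta^2=\sum_j\lambda_j\min_{c\in\mathcal C}\|G_j-c\|^2 .$$
*Let $\xi$ be the largest value of $\|\hat G-G\|$ during the run. Then $\mathbb E\xi^2\le6/n$, and*
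$$\|M-P\|\le\|P^*-P\|+\frac{2\delta}{\sqrt R}+2\chi+2\|\hat P-P\|+3\xi .$$

**Corollary 4.2** *Under Assumption 3.2, the following hold with an absolute constant $C$.*

*(a) With the single seed $\hat P$, and for arbitrary $P$,*
$$\mathbb E\|M-P\|\le\inf_{P^*\in\operatorname{conv}\mathcal G}\|P^*-P\|+C(\chi+n^{-1/2}+R^{-1/2}).$$

*(b) Suppose also that Assumption 3.1 holds. Suppose that each initial cluster is obtained from a true cluster by replacing at most a fraction $\eta$ of its rows. With the nonempty initial clusters as seeds,*
$$\mathbb E\|M-P\|^2\le C\left(\chi^2+\frac1n+\frac{\eta^2+J/n}R\right).$$

The proofs are in Appendix A. Part (b) is the setting of Corollary 3.5 of Faul et al. (2026), whose bound on the MMD contains the term $4\eta$. Signed refinement makes the effect of misclassification vanish as $R$ grows.

**Remark 4.3** *Negative weights need not appear in an implementation. With $\alpha=2/(t+2)$, the objective in line 1 is $1/\alpha$ times the ordinary MMD between $\alpha G+(1-\alpha)\hat M_t$ and $\alpha c+(1-\alpha)\hat P$. It is enough that the trainer can add frozen synthetic rows to its own generated batch.*

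**Remark 4.4** *The output can be thinned. Averaging $s$ generators drawn independently from its weights adds at most $1/s$ to the expected squared MMD.*

## 5 Other training losses

Many generators are trained by likelihood or another proper scoring rule. We now ask which of these losses benefit from signed weights as the MMD does.

To isolate the cost of training, we take an alphabet of $N\ge3$ letters and remove sampling error. The algorithm knows $P$ and sees each returned generator as a probability vector. Rounds and signed mass are unrestricted.

Let $\Omega$ be the open probability simplex and $T=\{v\in\mathbb R^N:\sum_xv_x=0\}$. Let $\Psi:\Omega\to\mathbb R$ be $C^3$, with Hessian positive definite on $T$. It defines the strictly proper scoring rule
$$S(g,x)=-\Psi(g)-\Psi'(g)[\delta_x-g].$$
This is the standard representation of a differentiable proper scoring rule (Gneiting & Raftery, 2007). For a compact family $\mathcal G\subset\Omega$ and weights $q\in\mathbb R^N$ summing to one, the trainer returns an exact minimizer over $g\in\mathcal G$ of
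$$\sum_xq_xS(g,x)=-\Psi(g)-\Psi'(g)[q-g].\tag{1}$$

For $\Psi(g)=\sum_xg_x\log g_x$, this is weighted maximum likelihood, the M-step of EM. If $\Psi$ is quadratic, then (1) equals $\frac12\Psi''[g-q,g-q]-\Psi(q)$. This is a squared MMD plus a constant, and $S$ is called a *kernel score*.

Let $B_\Psi(\varepsilon)$ be the smallest budget for which some algorithm outputs a mixture of returned generators within total variation $\varepsilon$ of $P$ with probability at least $2/3$. This must hold for every compact $\mathcal G$, every trainer for it, and every $P\in\operatorname{conv}\mathcal G$.

Finally, let $p(\Psi)$ be the largest dimension of a subspace $V\subset T$ for which there are $g_0\in\Omega$ and $h\in T$ with
$$\Psi''(g_0)[h,v]=0\quad\text{and}\quad\Psi'''(g_0)[h,v,v]>0\qquad\text{for all }v\in V\setminus\{0\}.\tag{2}$$

**Theorem 5.1** *The following hold for all sufficiently small $\varepsilon$, with positive constants that do not depend on $\varepsilon$.*

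*(a) If $S$ is a kernel score, then $B_\Psi(\varepsilon)\le3N\log(1/\varepsilon)+C$.*

*(b) Otherwise $p(\Psi)\ge1$ and $B_\Psi(\varepsilon)\ge c\,\varepsilon^{-p(\Psi)/2}$. This holds already for equal mixtures of two generators, and for families inside one fixed compact subset of $\Omega$.*

*(c) For the likelihood, the spherical score and every non-quadratic power score, $p(\Psi)=N-2$.*

*(d) For every $\Psi$ and every known compact $K\subset\Omega$, a budget of $C\varepsilon^{-(N-2)/2}\log(1/\varepsilon)$ calls with nonnegative weights suffices for families $\mathcal G\subset K$.*

The proof is in Appendix D. Parts (a) and (b) characterize kernel scores. Parts (b), (c) and (d) determine the worst-case number of M-steps up to a logarithm, and show that negative weights do not change its exponent.

The reason is geometric. The training loss is convex in the coordinates $\nabla\Psi(g)$ for all weights, while mixing is linear in the coordinates $g$. The two coordinate systems have the same midpoints only when $\Psi$ is quadratic. In every other case, there are generators that the trainer prefers to most candidate components and that all share a bias, which no mixture of them can cancel.

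## 6 Discussion

We have measured the cost of building a mixture from single-generator fits. For MMD trainers, the cost depends on how strongly and how often a new generator can be pushed away from the current mixture. For methods such as BIRD, this suggests including frozen synthetic rows in each generator's objective, as in Remark 4.3.

The results have limits. The lower bounds use families containing flexible generators with a small systematic defect. They do not exclude good behavior of EM or BIRD on particular families. The upper bounds count calls to a near-optimal trainer, and a signed fit may be harder to compute than an ordinary one. The guarantees concern the mixture and do not identify its components. We have not evaluated SWIFT empirically.

Two gaps remain. One is the logarithmic factor between Theorems 3.3 and 3.4 when $B<R^2$. The other is the exact exponent for scoring rules with $1\le p(\Psi)<N-2$.

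## A Proofs of the upper bounds

### A.1 Proof of Theorem 4.1

Put $\chi'=\chi+\xi$, $e=\|\hat P-P^*\|$ and $W_t=t\|\hat P-\hat M_t\|$. Fix a step $t$ and write $w=t(\hat P-\hat M_t)$.

Let $c_j$ be a seed closest to $G_j$. Let $H_j$ be the empirical measure of the generator returned for $c_j$ at this step. Set
$$x_j=H_j-G_j,\qquad v_j=c_j-G_j,\qquad\delta_j=\|v_j\|.$$
Since $G_j\in\mathcal G$, Assumption 3.2 gives
$$\|x_j-v_j-w/2\|\le\|v_j+w/2\|+\chi'.$$
Squaring, cancelling $\|v_j+w/2\|^2$ and multiplying by two, we get
$$2\|x_j\|^2-4\langle x_j,v_j\rangle-2\langle x_j,w\rangle\le4\chi'\delta_j+2\chi'W_t+2\chi'^2 .$$
Since $4\langle x_j,v_j\rangle\le\|x_j\|^2+4\delta_j^2$, it follows that
$$\|w-x_j\|^2\le(W_t+\chi')^2+(2\delta_j+\chi')^2 .$$

Let $H=\sum_j\lambda_jH_j$ and $a=2\delta+\chi'$. We average with weights $\lambda_j$, using convexity on the left and $\sum_j\lambda_j\delta_j\le\delta$ on the right:
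$$\|w-(H-P^*)\|^2\le(W_t+\chi')^2+a^2 .$$
The measure $(t\hat M_t+H)/(t+1)$ is feasible in line 3, including when $t=0$. Hence
$$W_{t+1}\le\|w+\hat P-H\|\le\sqrt{(W_t+\chi')^2+a^2}+e .$$

For $b\ge0$ we have $\sqrt{(a\sqrt t+b)^2+a^2}\le a\sqrt{t+1}+b$. Induction from $W_0=0$ therefore gives $W_t\le a\sqrt t+t(\chi'+e)$. In particular,
$$\|\hat P-\hat M_R\|\le2\delta/\sqrt R+2\chi'+e .$$
The claimed inequality follows from $\|M-\hat M_R\|\le\xi$ and $e\le\|\hat P-P\|+\|P-P^*\|$.

It remains to bound $\xi$. Changing one synthetic row changes $\|\hat G-G\|$ by at most $2/\ell$. Conditionally on $G$, the bounded differences inequality gives
$$\Pr(\|\hat G-G\|>\ell^{-1/2}+y)\le\exp(-\ell y^2/2).$$
A union bound over the $R|\mathcal C|$ calls and integration give
$$\mathbb E(\xi-\ell^{-1/2})_+^2\le2(1+\log(R|\mathcal C|))/\ell\le2/n.$$
Thus $\mathbb E\xi^2\le2/\ell+4/n\le6/n$. ∎

### A.2 Proof of Corollary 4.2

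Part (a) follows from $\delta\le2$.

For part (b), take $P^*=P$, with all $\lambda_j>0$. Theorem 4.1 gives
$$\mathbb E\|M-P\|^2\le C(\chi^2+1/n+\mathbb E\delta^2/R).\tag{3}$$
Let $n_j$ count the rows with latent label $j$ among the first $n'$ rows. For a binomial variable, $\mathbb E[1/(n_j+1)]\le1/((n'+1)\lambda_j)$. Therefore
$$\sum_j\lambda_j\,\mathbb E\frac4{n_j+1}\le\frac{4J}{n'}.\tag{4}$$

Take $n'=n$. If $n_j\ge1$, the seed of cluster $j$ is within $2\eta$ of the empirical measure of the true cluster. Given the labels, the expectation of $\delta_j^2$ is then at most $8\eta^2+2/n_j$. If $n_j=0$, we use $\delta_j^2\le4$. In both cases it is at most $8\eta^2+4/(n_j+1)$. Hence $\mathbb E\delta^2\le8\eta^2+4J/n$, and (3) applies. ∎

### A.3 Proof of Theorem 3.3

Let
$$m=\min\left\{\left\lfloor\frac{\log(B/R)}{1+\log J}\right\rfloor,\ \left\lfloor\frac nJ\right\rfloor\right\}.$$
If $m=0$, use the single seed $\hat P$, for which $\delta^2\le4$.

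Otherwise, use all nonempty subsets of size at most $m$ of the first $Jm$ rows. There are at most $\exp(m(1+\log J))\le B/R$ of them. If $n_j\ge1$ of these rows have label $j$, one seed consists of the first $\min(n_j,m)$ such rows. Given the labels, the expectation of $\delta_j^2$ is therefore at most $1/m+4/(n_j+1)$. This also holds when $n_j=0$. By (4), $\mathbb E\delta^2\le5/m$.

In both cases $\mathbb E\delta^2\le10/(m+1)$. Since $J\ge2$,
$$\frac1{m+1}\le\frac{C}{1+\log_J(B/R)}+\frac Jn .$$
The theorem follows from (3). ∎

## B Proof of Theorem 3.4

It suffices to prove each term separately. An exact trainer is admissible for every $\chi$.

### B.1 The terms $1/n$ and $\chi^2$

Choose $x,y$ with $\|\delta_x-\delta_y\|\ge1$. For $\mathcal G=\{\delta_x,\delta_y\}$ and a fixed trainer, the task is to estimate a Bernoulli mean. Its minimax squared risk is $1/(4(1+\sqrt n)^2)\ge1/(16n)$.

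Next, let $G'$ be the mixture of $\delta_x$ and $\delta_y$ at distance $\chi$ from $\delta_x$. Take $\mathcal G=\{\delta_x,G'\}$ and $P=\delta_x$. By the triangle inequality, the trainer that always returns $G'$ has slack $\chi$. The output then has error $\chi$.

### B.2 A random family

Fix an integer $m\ge1$, to be chosen in Section B.4, and set
$$\theta=\frac1{200},\qquad L=\lceil\nu\rceil,\qquad\omega=\frac{\theta^2}{12Lm}.$$
Let $Z$ be a multiple of $m$ that is sufficiently large in terms of all other parameters.

Choose $3Z$ points, called *sites*, so far apart that for every $y\in\mathbb R^d$ at most one site $z$ has $|k(y,z)|>\omega/(3Z)$. We write $|\cdot|$ for the Euclidean norm of vectors indexed by sites, and $U_S$ for the uniform distribution on $S$. The Gram matrix of the sites is within $\omega$ of the identity in operator norm, so
$$\big|\,\|g\|^2-|g|^2\big|\le\omega|g|^2 .\tag{5}$$

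Divide the sites into a *body zone*, a *marker zone* and a *background zone*, each of size $Z$. Let $U_0$ be uniform on the background zone. Divide the marker zone into cells of $m$ sites. Independently draw

- uniformly random disjoint $m$-subsets $S_1,\dots,S_J$ of the body zone;
- uniformly random distinct marker cells $C_1,\dots,C_L$.

The *true generators* and the target are
$$G_j=(1-\theta)U_{S_j}+\theta U_0,\qquad P=\frac1J\sum_jG_j .$$
For each probability vector $b$ on the body zone and each index $i\in[L]$, define the *decoy*
$$D(b,i)=(1-\theta)b+\theta\beta_iU_{C_i}+\theta(1-\beta_i)U_0,\qquad\beta_i=\frac{1+i/L}2 .$$

The family $\mathcal G$ consists of the true generators and all decoys. The trainer returns an exact minimizer. It breaks ties in favor of decoys, and then of the smallest index. For each index, the best $b$ is unique by strict convexity.

### B.3 The response to one training set

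Let $Q$ have signed mass at most $\nu$, and put $a_z=\int k(z,y)\,dQ(y)$. The spacing of the sites gives $\sum_z|a_z|\le2\nu$. Define
$$F(b)=(1-\theta)^2|b|^2-2(1-\theta)\sum_za_zb_z,\qquad\tau_i=\frac1m\Big(\theta^2\beta_i^2-2\theta\beta_i\sum_{z\in C_i}a_z\Big).$$

The trainer minimizes the loss $\|g\|^2-2\sum_za_zg_z$. In its Euclidean version, the background zone contributes at most $(\theta^2+4\theta\nu)/Z\le\omega$ in absolute value. By (5), the loss of $D(b,i)$ is thus within $2\omega$ of $F(b)+\tau_i$. Likewise, the loss of $G_j$ is within $2\omega$ of $F(U_{S_j})$.

Let $b^*$ minimize $F$ over probability vectors on the body zone, and let $A=\{z:b^*_z\ge1/(2m)\}$. This set depends only on $Q$ and has at most $2m$ elements. Call a training set in round $t\ge1$ *uninformative* if

1. $\sum_{z\in C_i}|a_z|\le\omega$ for every index $i\ge t$; and
2. $|A\triangle S_j|>m/8$ for every $j$.

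**Lemma B.1** *On an uninformative training set in round $t$, the trainer returns a decoy of index at most $t$.*

*Proof.* For $i>t$ we have $\beta_i^2-\beta_t^2\ge1/(2L)$. Condition 1 gives
$$\tau_i-\tau_t\ge\frac{\theta^2}{2Lm}-\frac{4\theta\omega}m\ge5\omega .$$
So $D(b,i)$ is strictly worse than $D(b,t)$ for every $b$.

Each site of $A\triangle S_j$ contributes at least $1/(4m^2)$ to $|U_{S_j}-b^*|^2$. By condition 2 and the optimality of $b^*$ over a convex set,
$$F(U_{S_j})-F(b^*)\ge(1-\theta)^2|U_{S_j}-b^*|^2\ge\frac{(1-\theta)^2}{32m}\ge\frac{0.03}m .$$
Some index $i$ has $\sum_{z\in C_i}|a_z|\le2\nu/L\le2$. For this index, $\tau_i\le(\theta^2+4\theta)/m\le0.021/m$. Since $4\omega<0.001/m$, the decoy $D(b^*,i)$ is strictly better than every $G_j$. ∎

### B.4 The whole run

Fix an algorithm. Its *reference run* uses the same data and internal randomness, but each call in round $t$ is answered by the best decoy of index at most $t$, with the same tie rule. Suppose all training sets of the reference run are uninformative. Then Lemma B.1 and induction on rounds show that the actual run coincides with it. We show that this event has probability at least $1/2$.

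**Condition 1.** The reference training sets of round $t$ depend on the marker cells only through $C_1,\dots,C_{t-1}$. Given the past, each later cell is uniform over at least $Z/m-L$ cells. By Markov's inequality, condition 1 fails somewhere with probability at most
$$rBL\cdot\frac{2\nu}{\omega(Z/m-L)}\le\frac18 .$$

**Condition 2, first choice of $m$.** Take $m=\lceil4\log_JB\rceil+16$. Condition on the union $\mathcal S=\bigcup_jS_j$, which determines $P$. The reference run is then independent of the partition of $\mathcal S$. Each $S_j$ is uniform over $\binom{Jm}m\ge J^m$ subsets.

The number of subsets of $\mathcal S$ within Hamming distance $m/8$ of $A\cap\mathcal S$ is at most
$$\sum_{i\le m/8}\binom{Jm}i\le(8\mathrm eJ)^{m/8}\le J^{3m/4},$$
because $8\mathrm e\le J^5$. So condition 2 fails somewhere with probability at most $BJ^{1-m/4}\le1/8$.

**Condition 2, second choice of $m$.** Suppose $n\ge J\log J$ and take $m=\lceil12n/J\rceil$. The Chernoff bound states that a binomial variable $X$ satisfies $\Pr(X\ge y)\le2^{-y}$ for $y\ge6\mathbb EX$. Hence, except with probability $J2^{-m/2}\le J^{-3}\le1/8$, each label occurs at most $m/2$ times in the data.

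In that case each $S_j$ has at least $m/2$ unobserved sites, so condition 2 can fail only if $A$ contains an unobserved site. Given the labelled data and the reference run, each unobserved site is uniform over at least $Z-n$ positions. The probability that some call finds one is at most $B\cdot Jm\cdot2m/(Z-n)\le1/8$.

**Conclusion.** For either choice of $m$, with probability at least $1/2$, the output mixes decoys with at most $\min(r,L)\le2R$ distinct indices. It then gives mass at least $\theta/2$ to at most $2Rm$ marker sites, to which $P$ gives no mass. By (5) and the Cauchy–Schwarz inequality,
$$\|M-P\|^2\ge(1-\omega)\frac{\theta^2}{8Rm}\ge\frac{\theta^2}{16Rm}.$$

Averaging over the random family, some fixed instance has risk at least $\theta^2/(32Rm)$. The first choice has $m\le17(1+\log_JB)$ and the second has $m\le14n/J$, which gives both bounds. An output with at most $s$ generators uses at most $s$ indices, which gives the last assertion. ∎

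## C Proof of Proposition 3.6

Choose an integer $d\ge4/a$ and distinct points $x_0,\dots,x_{d+1}$. Since $k$ is characteristic, $\|\cdot\|$ is a norm on the measures of total mass zero supported on these points. It is therefore equivalent to the Euclidean norm there.

Let $P$ be uniform on $x_1,\dots,x_{d+1}$. Draw $v$ uniformly from a small fixed ball about zero in the $d$-dimensional space of mass-zero vectors on $x_1,\dots,x_{d+1}$. The true generators are $P\pm v$. For $\theta\in(0,1)$, the decoys are all distributions on $x_0,\dots,x_{d+1}$ with mass at least $\theta$ at $x_0$. They form a compact convex set. The trainer returns the closest decoy $D_Q$, unless a true generator is strictly closer.

Suppose that it returns a true generator $G$. The decoy $G'=(1-\theta)G+\theta\delta_{x_0}$ is within $2\theta$ of $G$. By the projection inequality and $\|Q\|\le\nu$,
$$\|G'-D_Q\|^2\le\|G'-Q\|^2-\|D_Q-Q\|^2\le\|G'-Q\|^2-\|G-Q\|^2\le4\theta(1+\nu)\le8\theta\nu .$$
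Thus $\|G-D_Q\|\le5\sqrt{\theta\nu}$. For fixed $Q$, this has probability at most $C(\theta\nu)^{d/2}$ over $v$.

The run in which every call returns $D_Q$ is independent of $v$. Take $\theta=c_1\nu^{-1}B^{-2/d}$ with $c_1$ small. By a union bound, the actual run coincides with this run with probability at least $1/2$. Its output then has mass at least $\theta$ at $x_0$, so $\|M-P\|\ge c_2\theta$. Hence $\mathcal E\ge c\,\nu^{-2}B^{-4/d}\ge c\,\nu^{-2}B^{-a}$. ∎

## D Proof of Theorem 5.1

### D.1 Part (b)

**The index is positive.** Since $\Psi$ is not quadratic, $\Psi'''(g_0)\ne0$ at some $g_0$. Consider the function $v\mapsto\Psi'''(g_0)[v,v,v]$ on the unit sphere of $\Psi''(g_0)$ in $T$. It is odd and not identically zero, hence not constant. The sphere is connected because $\dim T\ge2$. So at some $v$ the function has a positive derivative in some tangent direction $h$. This means that $\Psi''(g_0)[h,v]=0$ and $\Psi'''(g_0)[h,v,v]>0$. Thus $p(\Psi)\ge1$.

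**Dual coordinates.** Take $g_0,h,V$ as in (2), with $\dim V=p=p(\Psi)$. Translate the simplex so that $g_0=0$ and it lies in $T$. Write $H_0$ for the Hessian at $0$.

The map $g\mapsto y=\nabla\Psi(g)$ has a $C^2$ inverse $g(y)$ on a neighborhood of a closed ball $\mathcal B$ about $y_0=\nabla\Psi(0)$. In these coordinates the loss (1) is
$$\langle y,g(y)\rangle-\Psi(g(y))-\langle y,q\rangle .$$
Its Hessian in $y$ is $\Psi''(g(y))^{-1}$. It is therefore strictly convex on $\mathcal B$ for every $q$.

Put $f(y)=\langle H_0h,g(y)\rangle$. By (2), $f(\nabla\Psi(v))=0$ for small $v\in V$. Differentiating $\nabla\Psi(g(y))=y$ twice gives
$$f''(y_0)[H_0v,H_0v]=-\Psi'''(0)[h,v,v]<0\qquad(v\in V\setminus\{0\}).$$
After shrinking $\mathcal B$, continuity gives $c_0>0$ and an open cone containing $H_0V\setminus\{0\}$ such that $f''(y)[\zeta,\zeta]\le-c_0|\zeta|^2$ for all $y\in\mathcal B$ and all $\zeta$ in the cone.

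Let $V_0$ be a sufficiently small ball about $0$ in $V$. For distinct $v,v'\in V_0$, we have $\nabla\Psi(v)-\nabla\Psi(v')=\bar H(v-v')$, where $\bar H$ is an average of Hessians close to $H_0$. This difference lies in the cone and has length comparable to $|v-v'|$. Strong concavity of $f$ along the segment gives a constant $\gamma>0$ with
$$f\left(\frac{\nabla\Psi(v)+\nabla\Psi(v')}2\right)\ge\gamma|v-v'|^2\qquad(v,v'\in V_0).\tag{6}$$

**The family.** For small $\theta>0$, the decoys are the points $g(y)$ with $y\in\mathcal B$ and $f(y)\ge\theta$. They form a nonempty compact set. Draw $v$ uniformly from $V_0$, add the true generators $\pm v$, and let $P=0$ be their equal mixture. All these families lie in the fixed compact set $g(\mathcal B)$. The trainer returns the lexicographically first best decoy, unless a true generator is strictly better.

Fix $q$. Say that $v\in V_0$ *wins* if its loss is at most that of every decoy. Suppose that two winners satisfy $\gamma|v-v'|^2\ge\theta$. By (6), their midpoint in dual coordinates is a decoy. By strict convexity, its loss is smaller than the larger of their two losses, a contradiction.

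The winners therefore form a set of diameter at most $\sqrt{\theta/\gamma}$. The probability that $v$ or $-v$ wins is at most $C\theta^{p/2}$, uniformly in $q$.

The run in which every call returns the best decoy is independent of $v$. If $B\le\theta^{-p/2}/(2C)$, the actual run coincides with it with probability at least $1/2$. Every mixture $M$ of decoys satisfies $\langle H_0h,M-P\rangle\ge\theta$. Take $\theta$ to be a sufficiently large constant multiple of $\varepsilon$. Then, for some fixed $v$, the total variation error exceeds $\varepsilon$ with probability at least $1/2$. ∎

### D.2 Part (c)

We always have $p(\Psi)\le N-2$, since a nonzero $V$ in (2) is orthogonal to $h\ne0$ under $\Psi''(g_0)$.

The likelihood and the power scores have $\Psi(g)=\sum_x\psi(g_x)$ with $\psi''(u)=u^{\beta-2}$. Here $\beta=1$ is the likelihood and $\beta=2$ is the quadratic case. Take $g_0$ uniform, $V=\{v\in T:v_N=0\}$ and $h=\pm(1,\dots,1,1-N)$. For $v\in V$,
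$$\Psi''(g_0)[h,v]=0,\qquad\Psi'''(g_0)[h,v,v]=\pm\psi'''(1/N)|v|^2 .$$
If $\beta\ne2$, one of the signs gives (2).

The spherical score has $\Psi(g)=|g|$. Direct differentiation gives
$$\Psi'''(g)[h,v,v]=-\frac{\langle g,h\rangle\Psi''(g)[v,v]+2\langle g,v\rangle\Psi''(g)[h,v]}{|g|^2}.$$
Take a non-uniform $g_0$ and $h\in T$ with $\langle g_0,h\rangle<0$. The $\Psi''(g_0)$-orthogonal complement of $h$ in $T$ satisfies (2). ∎

### D.3 Parts (a) and (d)

Give $T$ an inner product for which the simplex has diameter at most one. Its norm is equivalent to total variation, so it suffices to reach error $\varepsilon<1$ in this norm. For a unit vector $u$, call a returned generator $g$ *good for $u$* if $\langle u,g-P\rangle\ge-\varepsilon/4$. The next lemma is the classical center-of-gravity argument.

**Lemma D.1** *If a good generator can be found for any given unit vector, then at most $1+3N\log(4/\varepsilon)$ such generators suffice to bring their convex hull within $\varepsilon$ of $P$.*

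*Proof.* Maintain the set $\mathcal K$ of points $z$ in the unit ball of $T$ such that $\langle z,g-P\rangle\le-\varepsilon/2$ for every generator $g$ found so far.

Suppose that $P$ is farther than $\varepsilon$ from the convex hull of these generators. Then some unit vector $z_0$ has $\langle z_0,g-P\rangle\le-\varepsilon$ for all of them. So $\mathcal K$ contains the ball of radius $\varepsilon/4$ about $3z_0/4$.

Find a generator that is good for the direction of the centroid of $\mathcal K$, using any direction if the centroid is zero. The new constraint excludes the centroid. A halfspace that excludes the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume (Grünbaum, 1960). If the procedure has not succeeded after $i$ steps, then $(1-1/\mathrm e)^i\ge(\varepsilon/4)^{N-1}$, so $i\le3N\log(4/\varepsilon)$. ∎

Since $P\in\operatorname{conv}\mathcal G$, for every $u$ some $G\in\mathcal G$ has $\langle u,G-P\rangle\ge0$.

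**Part (a).** Use a multiple of $\Psi''$ as the inner product, and call the trainer on $q=P+2u/\varepsilon$. Comparing its answer $g$ with $G$ gives
$$\|g-P\|^2-\frac4\varepsilon\langle u,g-P\rangle\le\|G-P\|^2\le1 .$$
So $g$ is good for $u$, and Lemma D.1 applies with one call per step.

**Part (d).** We may assume that $K$ is convex. Write $H(z)$ for the Hessian of $\Psi$ at $z$. For $z\in K$ and a small constant $\rho>0$, let
$$q=z+\rho H(z)^{-1}u .$$
For small $\rho$, this point lies in a fixed compact convex subset of $\Omega$, so its weights are nonnegative. The trainer minimizes
$$\phi(g)=\Psi(q)-\Psi(g)-\Psi'(g)[q-g].$$

This function is comparable to $\|q-g\|^2$ on $K$. Its gradient is $H(g)(g-q)$, which equals $-\rho u$ at $z$. Its Hessian is $H(g)+\Psi'''(g)[g-q]$. Hence there are constants $r_0,C_0>0$, depending only on $\Psi$ and $K$, such that this Hessian lies between $0$ and $2C_0I$ on the ball of radius $r_0$ about $q$.

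Suppose that
$$C_0\|G-z\|^2\le\rho\big(\langle u,G-P\rangle+\varepsilon/4\big).\tag{7}$$
The answer $g$ satisfies $\phi(g)\le\phi(G)=\mathcal O(\rho)$. So $g$, $G$ and $z$ all lie in that ball, once $\rho$ is small enough in terms of $\Psi$ and $K$. The Hessian bounds give
$$\phi(z)-\rho\langle u,g-z\rangle\le\phi(g)\le\phi(G)\le\phi(z)-\rho\langle u,G-z\rangle+C_0\|G-z\|^2 .$$
By (7), $g$ is good for $u$.

It remains to try enough points $z$ for one of them to satisfy (7). For integers $i\ge0$ with $2^i\varepsilon\le2$, consider the slab
$$K_i=\{G\in K:(2^i-1)\varepsilon\le\langle u,G-P\rangle\le2^{i+1}\varepsilon\}.$$
These slabs contain every $G\in K$ with $\langle u,G-P\rangle\ge0$. For $G\in K_i$, condition (7) holds whenever $\|G-z\|^2\le\rho2^i\varepsilon/(4C_0)$.

The thickness of $K_i$ is at most a constant multiple of this radius, and $K_i$ is bounded in its other $N-2$ dimensions. It therefore has a net of this radius with $\mathcal O((2^i\varepsilon)^{-(N-2)/2})$ points. Summing over $i$, we find a good generator with $\mathcal O(\varepsilon^{-(N-2)/2})$ calls. Lemma D.1 completes the proof. ∎
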